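# The Price of Hierarchy for k-Median via Random Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering supplies a partition for every number of clusters $k$, and these partitions must be nested. The price of hierarchy is the worst-case factor by which this requirement increases the clustering cost. It is known exactly for $k$-center, while for $k$-median the published bounds are $1.618$ and $16$. We prove that for randomized hierarchies the price for $k$-median is exactly $\mu=3.591\ldots$, the root of $\mu\ln\mu=\mu+1$. A deterministic hierarchy attains the same factor when its level with $5k$ clusters is compared with the best $k$-clustering, and no constant in place of $5$ allows a smaller factor. We also determine the randomized price for every power of the distance in general metrics. Our lower bound applies to deterministic hierarchies without extra clusters as well, where the exact value remains open between $\mu$ and $8$.

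## 1 Introduction

Hierarchical clustering is often used when the right number of clusters is unknown. One builds a single tree and later cuts it at the desired resolution. Ideally, every cut would be nearly as good as a clustering computed for that resolution alone.

Optimal clusterings are not nested, so this ideal has a cost even with unlimited computation. Arutyunova and Röglin [1] call this cost the *price of hierarchy* and determine it for the radius and diameter objectives. Much less is known for $k$-median. Dai [5] proved an upper bound of $16$, and a recent computer-assisted construction gives a lower bound equal to the golden ratio [13].

A sum of distances raises two difficulties that a maximum does not. An algorithm cannot route a cluster according to an arbitrary member, since that member may be an outlier in a coarser optimum. A lower bound cannot rest on one bad cluster, since it must affect a substantial share of the points. We handle the first with a random walk that preserves the uniform distribution, and the second with a graph of large girth. Both reduce the question to the same bidding problem, which we solve.

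### 1.1 Problem Formulation

Let $(X,d)$ be a finite metric space of candidate centers, and let $P\subseteq X$ be a set of $n\ge2$ data points. The case $X=P$ is allowed. Fix $z\ge1$. The cost of a cluster $C\subseteq P$ is
$$\operatorname{cost}(C)=\min_{c\in X}\sum_{x\in C}d(x,c)^z,$$
and the cost of a partition is the sum over its clusters. Thus $z=1$ is $k$-median and $z=2$ is metric $k$-means. Let $\mathrm{OPT}_k$ be the least cost of a partition into at most $k$ clusters.

**Hierarchies.** A hierarchy is a sequence of partitions $\mathcal H_1,\mathcal H_2,\ldots$ of $P$ such that $|\mathcal H_k|\le k$ and $\mathcal H_{k+1}$ refines $\mathcal H_k$. For $k\ge n$, it consists of singletons. Refining a partition never increases its cost. Any chain of nested partitions therefore extends to a hierarchy with $\operatorname{cost}(\mathcal H_k)\le\operatorname{cost}(\Pi)$ for every member $\Pi$ of the chain and every $k\ge|\Pi|$.

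**Price of Hierarchy.** The *deterministic price* is the least $\alpha$ such that every instance has a hierarchy with $\operatorname{cost}(\mathcal H_k)\le\alpha\,\mathrm{OPT}_k$ for all $k$. The *randomized price* allows a random hierarchy and requires $\mathbb E\operatorname{cost}(\mathcal H_k)\le\alpha\,\mathrm{OPT}_k$ for all $k$. The price *with slack $s$* compares $\mathcal H_{sk}$ with $\mathrm{OPT}_k$.

**Notation.** We fix an optimal partition $\mathcal O_k$ for each $k$, and an optimal center $c(O)$ for each of its clusters $O$. We write $[m]=\{1,\ldots,m\}$ and define
$$\pi_z=\min_{\gamma>1}\left(\frac{\gamma+1}{\gamma-1}\right)^{z}\frac{\gamma^z-1}{z\ln\gamma}.\tag{1}$$
In particular, $\pi_1=\min_{\gamma>1}(\gamma+1)/\ln\gamma=\mu$ and $\pi_2\approx14.47$.

### 1.2 Our Results

**Theorem 1.1** (See Theorems 4.1 and 4.2). *For every $z\ge1$, the randomized price of hierarchy is exactly $\pi_z$.*

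As $z\to\infty$, the normalized price $\pi_z^{1/z}$ tends to $3+2\sqrt2$, the price found in [1] for the radius objective.

**Theorem 1.2** (See Theorems 4.2 and 4.4). *For $k$-median, the deterministic price with slack $s$ is exactly $\mu$ for every integer $s\ge5$. For every $z\ge1$, the deterministic price with slack $s$ tends to $\pi_z$ as $s\to\infty$.*

The bounds for $k$-median are as follows.

| Hierarchy | Clusters compared with $\mathrm{OPT}_k$ | Lower bound | Upper bound |
|---|---|---|---|
| Randomized | $k$ | $\mu$ | $\mu$ |
| Deterministic | $5k$ | $\mu$ | $\mu$ |
| Deterministic | $k+5\sqrt k$ | $\mu$ | $3+2\sqrt2$ |
| Deterministic | $k$ | $\mu$ | $8$ |

We do not close the gaps in the last two rows. The bound $8$ is a direct use of the nesting framework of [12], included for completeness.

## 2 Related Work

Simultaneous guarantees for all levels of a hierarchy go back to Charikar et al. [3] and Dasgupta and Long [6], who obtained the factor $8$ for radius and diameter. The price for these objectives is $3+2\sqrt2$, and it is $4$ for the radius when centers must belong to their clusters [1]. The upper bound in [1] routes each cluster through a parent cluster of an optimal solution. The lower bound there uses overlapping partitions with hubs at increasing distances. We build on both ideas, and the new work lies in making them apply to sums of distances.

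For $k$-median, Plaxton [14] gave the first constant factor. Lin et al. [12] obtained $20.71$ times the approximation factor for ordinary $k$-median, and Dai [5] improved the constant to $16$. These works also place restrictions on the centers. Nikoleit et al. [13] proved the lower bound $(1+\sqrt5)/2$. Our lower bound holds whether or not centers must belong to their clusters.

Randomly shifted geometric scales are a standard tool. The constant $\mu$ arises from them in the minimum latency problem [7], and $1+\mu$ arises in searching a line [9]. Chrobak et al. [4] connect online bidding to nested *center sets*, where points may be reassigned freely. We use their device of taking the union of optimal solutions of geometrically growing sizes. Our derandomization uses basic solutions of linear systems, in the tradition of [2, 10].

## 3 Methodology

### 3.1 High-Level Strategy

We build the hierarchy from fine to coarse, using three principles.

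1. **Routing via representatives.** Each cluster follows a single point. We choose these points so that, on average, they are distributed like the data. They then pay exactly the optimal cost against every later solution.
2. **Timing via a random phase.** We merge at geometrically spaced costs. A random shift prevents any fixed level from always falling just after an expensive merge.
3. **Derandomization via mixing.** Different parts of the data follow different random outcomes. Rounding preserves the expected costs of all remaining levels and leaves few clusters undecided.

### 3.2 Relay

The algorithm takes a set $\mathcal K\subseteq[n]$ of levels containing $1$ and $n$. Choose integers $i_0<i_1$ with $\gamma^{(i_0+1)z}\le\mathrm{OPT}_{n-1}$ and $\gamma^{i_1z}\ge\mathrm{OPT}_1$.

**Algorithm 1: Relay**

**Input:** levels $\mathcal K$, ratio $\gamma>1$, phase $\theta\in[0,1)$.

1. Set $t_i=\gamma^{i+\theta}$ and $k_i=\min\{k\in\mathcal K:\mathrm{OPT}_k\le t_i^z\}$.
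2. Let $\Pi_{i_0}$ consist of singletons. Each point is its own center and representative.
3. For $i=i_0+1,\ldots,i_1$, form $\Pi_i$ by doing the following for every $O\in\mathcal O_{k_i}$:
   - Merge all clusters of $\Pi_{i-1}$ whose representatives lie in $O$.
   - Give the merged cluster, if it is nonempty, the center $c(O)$.
   - Draw its representative uniformly from $O$, independently of all other choices.
4. For $k\in\mathcal K\setminus\{n\}$, output $\mathcal H_k=\Pi_{i(k)}$, where $i(k)=\min\{i:t_i^z\ge\mathrm{OPT}_k\}$.

A representative need not belong to the cluster that follows it. The output partitions are nested, and $|\mathcal H_k|\le k_{i(k)}\le k$.

### 3.3 Rounded Relay

The deterministic version views the route of each point as a Markov chain. Every cluster carries a distribution over the states of the current level.

**Algorithm 2: Rounded Relay**

Start from singletons, each with the initial distribution of its chain. At each level, from fine to coarse:

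1. Consider the polytope of distributions, one per cluster, that preserve the expected total cost of this level and of every coarser level.
2. Replace the current distributions by a vertex of this polytope.
3. Merge clusters whose distributions are point masses at the same state, and record the partition.
4. Advance every distribution by one step of the chain.

Appendix B.3 specifies the chains.

## 4 Theoretical Results

We first analyze Relay and give the matching lower bound. We then turn to deterministic hierarchies.

### 4.1 Analysis of Relay

**Theorem 4.1.** *Let $\mathcal K=[n]$, let $\gamma$ attain the minimum in (1), and let $\theta$ be uniform on $[0,1)$. Then Relay satisfies $\mathbb E\operatorname{cost}(\mathcal H_k)\le\pi_z\mathrm{OPT}_k$ for all $k$.*

**Proof idea.** The representative of a uniform data point is uniform at every stage. Its route pays twice for each earlier optimal solution, once to reach a center and once to leave it. It pays once for the current solution. The full proof is in Appendix B.1.

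The proof also applies to approximate solutions in place of the $\mathcal O_k$, and their approximation factor multiplies the bound. The next theorem shows that $\pi_z$ is optimal, even with extra clusters.

**Theorem 4.2.** *Let $z\ge1$, let $0<\alpha<\pi_z$, and let $s\ge1$ be an integer. There is an instance with $X=P$ on which every random hierarchy has some $k$ with*
$$\mathbb E\operatorname{cost}(\mathcal H_{sk})>\alpha\,\mathrm{OPT}_k.$$
*This also holds if every center must belong to its own cluster.*

**Proof idea.** Each point is joined to one hub of every type $j$, by an edge of length $j$. Hubs of larger type have far more neighbors. With few clusters, almost every point must reach its center through a hub of large type, along an edge used by only a small part of its cluster. Large girth forces almost every point to keep using that edge at all coarser levels. These hubs form a bidding sequence, whose cost is bounded in Appendix A. The full proof is in Appendix B.2.

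**Corollary 4.3.** *If every center must belong to its own cluster, the randomized price for $k$-median lies between $\mu$ and $2e$.*

The upper bound uses a variant of Relay given in Appendix B.1.

### 4.2 Analysis of Rounded Relay

**Theorem 4.4.** *The following hold for every instance.*

*(a) For $z=1$, there is a hierarchy with $\operatorname{cost}(\mathcal H_{5k})\le\mu\,\mathrm{OPT}_k$ for all $k$.*

*(b) For every $z\ge1$, $\gamma>1$ and integer $M\ge1$, there is a hierarchy such that, for all $k$,*
$$\operatorname{cost}\big(\mathcal H_{\lfloor Mk+5M\sqrt k\rfloor}\big)\le\left(\frac{\gamma+1}{\gamma-1}\right)^{z}\left(\frac1M\sum_{l=1}^M\gamma^{zl/M}\right)\mathrm{OPT}_k.$$

**Proof idea.** When $j$ levels remain, rounding must preserve $j$ linear quantities. At most $j$ clusters therefore stay undecided. Keeping these clusters separate costs no more than their expected cost. The full proof is in Appendix B.3.

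With the optimal $\gamma$ in (1), the factor in (b) is at most $\gamma^{z/M}\pi_z$. Together with Theorem 4.2, this proves Theorem 1.2. Taking $z=M=1$ and $\gamma=1+\sqrt2$ gives the third row of the table. The last row is the following statement, proved in Appendix B.4.

**Corollary 4.5.** *The deterministic price for $k$-median lies between $\mu$ and $8$.*

## 5 Conclusion

We determined the randomized price of hierarchy for every power of the distance in general metrics. For $k$-median the answer is $\mu=3.591\ldots$, and a deterministic hierarchy attains it with five times as many clusters. The same instances raise the lower bound without extra clusters from $1.618$ to $\mu$. It remains open whether $\mu$ can be attained with neither randomization nor extra clusters.

## Appendix A: A Bidding Inequality

A *bid set* is a set $B=\{b_1<\cdots<b_r\}\subseteq[m]$ with $b_r=m$. Its cost at threshold $j\in[m]$ is
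$$A_B(j)=2(b_1+\cdots+b_{i-1})+b_i,$$
where $b_i$ is the first bid that is at least $j$.

**Lemma A.1.** *Let $0<\alpha<\pi_z$. For all sufficiently large $m$, every random bid set has a threshold $j\in[m]$ with $\mathbb E\,A_B(j)^z>\alpha j^z$.*

*Proof.* Put $\beta=\alpha^{1/z}$, and suppose that $\mathbb E A_B(j)^z\le(\beta j)^z$ for all $j\in[m]$. Define
$$I=\int_1^m\left(\frac{A_B(\lceil t\rceil)+2}{t}\right)^z\frac{dt}{t}.$$
By Minkowski's inequality,
$$\mathbb E I\le\int_1^m\left(\beta+\frac{\beta+2}{t}\right)^z\frac{dt}t=\alpha\ln m+O(1).\tag{2}$$
Here and below, the implicit constants depend only on $\alpha$ and $z$.

Now fix $B$. Set $b_0=1$, $S_{-1}=0$, $S_i=b_0+\cdots+b_i$ and $q_i=S_{i-1}/S_i$. For $t\in(b_{i-1},b_i]$, we have $A_B(\lceil t\rceil)+2=S_i+S_{i-1}$. Also,
$$\frac{S_i+S_{i-1}}{b_{i-1}}=\frac{1+1/q_i}{1-q_{i-1}},\qquad\frac{S_i+S_{i-1}}{b_i}=\frac{1+q_i}{1-q_i}.$$
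Let $f(q)=(1+1/q)^z$ and $g(q)=(1-q)^{-z}$. Integrating over each interval gives
$$zI=\sum_{i=1}^r\big[f(q_i)g(q_{i-1})-q_i^zf(q_i)g(q_i)\big].$$

The function $f$ is decreasing and $g$ is increasing. By the rearrangement inequality [11], a sum $\sum_i f(u_i)g(u_{\sigma(i)})$ is smallest when the permutation $\sigma$ is the identity. Applied to the cyclic shift of $(1/2,q_1,\ldots,q_r)$, this yields
$$2^zf(q_1)+\sum_{i=2}^rf(q_i)g(q_{i-1})+3^zg(q_r)\ge\sum_{i=1}^rf(q_i)g(q_i).$$
Hence
$$zI\ge\sum_{i=1}^r(1-q_i^z)f(q_i)g(q_i)-2^zf(q_1)-3^zg(q_r).$$

For $\gamma=1/q$, definition (1) gives
$$(1-q^z)f(q)g(q)=(\gamma^z-1)\left(\frac{\gamma+1}{\gamma-1}\right)^z\ge z\pi_z\ln(1/q).$$
Moreover, $\sum_{i=1}^r\ln(1/q_i)=\ln S_r\ge\ln m$. The boundary terms satisfy
$$f(q_1)=(A_B(1)+2)^z,\qquad g(q_r)=(S_r/m)^z\le\big((A_B(m)+2)/m\big)^z,$$
so each has expectation at most $(\beta+2)^z$. Therefore $\mathbb E I\ge\pi_z\ln m-O(1)$, which contradicts (2) for large $m$. ∎

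## Appendix B: Proofs

### B.1 Theorem 4.1 and Corollary 4.3

For $x\in P$, let $c_i(x)$ and $y_i(x)$ be the center and representative of its cluster in $\Pi_i$. Define the length of its route by
$$L_i(x)=\sum_{l=i_0+1}^id\big(c_{l-1}(x),c_l(x)\big).$$
Since $c_{i_0}(x)=x$, we have $d(x,c_i(x))\le L_i(x)$.

**Lemma B.1.** *For every $\mathcal K$, every fixed phase $\theta$ and every stage $i$,*
$$\mathbb E\sum_{x\in P}L_i(x)^z\le\left(\frac{\gamma+1}{\gamma-1}\right)^zt_i^z.$$

*Proof.* Let $x$ be uniform on $P$ and independent of the algorithm. We show by induction that every $y_l(x)$ is uniform on $P$. This holds for $l=i_0$. For $y\in O\in\mathcal O_{k_l}$, the fresh draw at stage $l$ gives
$$\Pr[y_l(x)=y]=\frac{\Pr[y_{l-1}(x)\in O]}{|O|}=\frac1n.$$

Let $r_l(y)$ be the distance from $y$ to its center in $\mathcal O_{k_l}$. Note that $r_{i_0}=0$, because $k_{i_0}=n$. For a nonnegative random function $Z$ on $P$, write $\|Z\|=(\mathbb E\sum_xZ(x)^z)^{1/z}$. Uniformity gives
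$$\|r_l\circ y_{l-1}\|=\|r_l\circ y_l\|=\mathrm{OPT}_{k_l}^{1/z}\le t_l.$$

The point $y_{l-1}(x)$ has center $c_{l-1}(x)$ in $\mathcal O_{k_{l-1}}$ and center $c_l(x)$ in $\mathcal O_{k_l}$. Thus
$$d\big(c_{l-1}(x),c_l(x)\big)\le r_{l-1}(y_{l-1}(x))+r_l(y_{l-1}(x)).$$
Summing over $l$ and applying Minkowski's inequality, we obtain
$$\|L_i\|\le t_i+2\sum_{l<i}t_l\le\frac{\gamma+1}{\gamma-1}\,t_i.\qquad∎$$

*Proof of Theorem 4.1.* Fix $k\in\mathcal K$ with $k<n$, and write $t_{i(k)}^z=\gamma^{zU}\mathrm{OPT}_k$ with $U\in[0,1)$. If $\theta$ is uniform, then so is $U$, and $\mathbb E\gamma^{zU}=(\gamma^z-1)/(z\ln\gamma)$. For any $\mathcal K$, Lemma B.1 therefore gives
$$\mathbb E\operatorname{cost}(\mathcal H_k)\le\mathbb E\sum_xL_{i(k)}(x)^z\le\pi_z\mathrm{OPT}_k.\tag{3}$$
Levels $k\ge n$ have cost zero. ∎

*Proof of Corollary 4.3.* The lower bound is Theorem 4.2. For the upper bound, modify Relay as follows. Draw the new representative from the representatives of the merged clusters, with probabilities proportional to their sizes, and use it as the center. By induction, it belongs to its cluster.

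For uniform $x$, the points $y_l(x)$ and $y_{l-1}(x)$ have the same distribution conditionally on the first $l-1$ stages. Hence every $y_l(x)$ is still uniform. The two points also lie in the same cluster of $\mathcal O_{k_l}$, so
$$\mathbb E\sum_xd(x,y_i(x))\le2\sum_{l\le i}t_l\le\frac{2\gamma}{\gamma-1}t_i.$$
Averaging over $\theta$ gives the factor $2\gamma/\ln\gamma$, which is $2e$ at $\gamma=e$. Restricting the centers can only increase $\mathrm{OPT}_k$, so the claim follows. ∎

### B.2 Theorem 4.2

*Proof.* Choose $\alpha'\in(\alpha,\pi_z)$, and take $m\ge2$ for which Lemma A.1 holds with $\alpha'$. Choose a large integer $W\ge m$ and then a small $\tau\in(0,1)$ such that
$$\eta:=\frac{2\alpha m^2}{W}+m\tau+2m^2W\tau<1,\qquad\frac{\alpha(1+\tau)}{1-\eta}\le\alpha'.$$
Set $N_0=m$, and choose integers $N_1,\ldots,N_m$ with
$$N_1\ge\frac{m(2m)^z}{\tau},\qquad N_j\ge\frac s\tau\left(\frac{2W}\tau+1\right)N_{j-1}^{W+1}\quad(j\in[m]).\tag{4}$$

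**The instance.** A free product of finitely many finite groups is residually finite [8]. That is, any finite set of its nonidentity elements has nonidentity images in some finite quotient. Apply this to $\mathbb Z_{N_1}*\cdots*\mathbb Z_{N_m}$. We obtain a finite group $Y$, generated by subgroups $G_j$ of order $N_j$, with the following property. No product of between $1$ and $2W$ nonidentity elements of these subgroups, with consecutive elements taken from different subgroups, equals the identity.

Create a *hub of type $j$* for every left coset of $G_j$. Join it to each element of that coset by an edge of length $j$. The resulting bipartite graph is connected, and every element of $Y$ has exactly one neighbor of each type. A cycle with $2l$ edges would give a product of $l$ elements as above that equals the identity. So there is no cycle with at most $4W$ edges. In particular,

$$\text{any two vertices are joined by at most one path with at most }2W\text{ edges}.\tag{5}$$

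Let $X=P$ be the set of all vertices, with the shortest-path metric.

**The optimal costs.** Put $K_j=|Y|/N_j$. Form one cluster from each hub of type $j$ and its neighbors, centered at the hub. Add every other hub to the cluster of one of its neighbors. There are at most $m|Y|/N_1$ hubs, each within distance $2m$ of its center. By (4),
$$\mathrm{OPT}_{K_j}\le(1+\tau)|Y|j^z.$$
These centers belong to their clusters, so the bound holds under either convention.

Suppose that some random hierarchy has $\mathbb E\operatorname{cost}(\mathcal H_{sk})\le\alpha\,\mathrm{OPT}_k$ for all $k$. Call $\mathcal H_{sK_j}$ *level $j$*, so that larger levels are coarser. Fix an optimal permitted center for each cluster, and let $u_j(x)$ be the center of $x$ at level $j$. For $x$ uniform on $Y$ and independent of the hierarchy,
$$\mathbb E\,d(x,u_j(x))^z\le\alpha(1+\tau)j^z.\tag{6}$$
We now discard three kinds of points.

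**Step 1: Distant points.** Discard $x$ if $d(x,u_j(x))>W$ for some $j$. By (6) and Markov's inequality, this has probability at most $2\alpha m(m/W)^z\le2\alpha m^2/W$.

The next two steps apply to each fixed outcome of the hierarchy. For a cluster $C$ at level $j$, let $C^\circ$ consist of the points of $C\cap Y$ within distance $W$ of its center. By (5), each $x\in C^\circ$ has a unique shortest path $p_j(x)$ to the center, and it has at most $W$ edges. Call an edge *light for $C$* if at most $\tau|C^\circ|$ of these paths use it.

**Step 2: Points with no suitable light edge.** For $x\in C^\circ$, choose an edge $e_j(x)$ of $p_j(x)$ that is light for $C$ and incident to a hub of type at least $j$. Discard $x$ if there is no such edge.

At most $W/\tau$ edges are not light for $C$, since the paths have at most $W|C^\circ|$ edges in total. Let $Z$ consist of the center of $C$ and the endpoints of these edges. Then $|Z|\le2W/\tau+1$.

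Follow $p_j(x)$ from $x$ to its first vertex in $Z$. All edges of this segment are light, and every hub on it is incident to one of them. If $e_j(x)$ does not exist, the segment therefore lies in the subgraph formed by $Y$ and the hubs of type less than $j$. This subgraph has maximum degree at most $N_{j-1}$. At most $N_{j-1}^{W+1}$ of its vertices lie within $W$ edges of any given vertex.

Each cluster thus loses at most $|Z|N_{j-1}^{W+1}$ points. Level $j$ has at most $s|Y|/N_j$ clusters, so by (4) it loses at most $\tau|Y|$ points. Over all levels, this step discards at most $m\tau|Y|$ points.

**Step 3: Points that abandon an edge.** Discard a remaining point $x$ if $e_i(x)$ is not on $p_j(x)$ for some $i<j$.

Fix $i<j$ and a cluster $C$ at level $i$, with center $u$. By nestedness, all its points have the same center $u'$ at level $j$. For a remaining point $x\in C$, the union of $p_i(x)$ and $p_j(x)$ is connected and has at most $2W$ edges, so it is a tree. If $e_i(x)$ is not on $p_j(x)$, it lies on the path from $u$ to $u'$ in this tree.

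By (5), that path does not depend on $x$. It has at most $2W$ edges. Each of them equals $e_i(x)$ for at most $\tau|C^\circ|$ points, because $e_i(x)$ is light for $C$. Summing over clusters and pairs $i<j$, this step discards at most $2m^2W\tau|Y|$ points.

**Extracting the bids.** Call $x$ *good* if it was never discarded. We have shown that $\Pr[x\text{ is good}]\ge1-\eta$.

For good $x$, let $a_j\ge j$ be the type of the hub incident to $e_j(x)$, and put
$$B(x)=\{\max(a_1,\ldots,a_j):j\in[m]\}.$$
This is a bid set, since $a_m=m$. Fix a threshold $j$, and let $b_1<\cdots<b_i$ be the bids up to the first one that is at least $j$. Since $a_j\ge j$, all of them occur among $a_1,\ldots,a_j$.

By Step 3, the path $p_j(x)$ visits a hub of each type $b_1,\ldots,b_i$. It uses two edges at each of these hubs, except that one hub may be its endpoint. Distinct hubs share no edges. Hence
$$d(x,u_j(x))\ge2(b_1+\cdots+b_i)-b_i=A_{B(x)}(j).$$
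Together with (6), this gives
$$\mathbb E\big[A_{B(x)}(j)^z\mid x\text{ is good}\big]\le\frac{\alpha(1+\tau)}{1-\eta}j^z\le\alpha'j^z\qquad\text{for all }j\in[m].$$
This contradicts Lemma A.1. ∎

### B.3 Theorem 4.4

**Lemma B.2.** *Let $\Omega_J,\ldots,\Omega_1$ be finite sets of states, where each state $\omega$ has a center $c(\omega)\in X$. For each $x\in P$, let $\omega_J(x),\ldots,\omega_1(x)$ be a Markov chain with $\omega_j(x)\in\Omega_j$. The initial distribution may depend on $x$, but the transition kernels do not. Then there are partitions $\mathcal Q_J,\ldots,\mathcal Q_1$ of $P$, each refining the next, with*
$$|\mathcal Q_j|\le|\Omega_j|+j,\qquad\operatorname{cost}(\mathcal Q_j)\le V_j:=\sum_{x\in P}\mathbb E\,d\big(x,c(\omega_j(x))\big)^z.$$

*Proof.* For $C\subseteq P$, $\omega\in\Omega_j$ and $l\le j$, use the common kernels to define
$$h_{j,l}(C,\omega)=\sum_{x\in C}\mathbb E\big[d(x,c(\omega_l))^z\mid\omega_j=\omega\big].$$
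We run Algorithm 2 for $j=J,\ldots,1$. Before step $j$, we have a partition $\mathcal Q$ and distributions $p_C$ on $\Omega_j$ satisfying
$$\sum_{C\in\mathcal Q}\sum_{\omega\in\Omega_j}p_C(\omega)\,h_{j,l}(C,\omega)=V_l\qquad(l=1,\ldots,j).\tag{7}$$
Initially, this holds for the singletons and their initial distributions.

The families of distributions satisfying (7) form a nonempty polytope, defined by nonnegativity and $|\mathcal Q|+j$ equations. A vertex has at most $|\mathcal Q|+j$ nonzero coordinates. Each cluster needs at least one, so at most $j$ of the distributions at a vertex are not point masses.

Merge the clusters that have the same point mass, and give the union that point mass. Call the result $\mathcal Q_j$. It has at most $|\Omega_j|+j$ clusters. Equation (7) still holds, since $h_{j,l}$ is additive in $C$.

For every state $\omega$, we have $\operatorname{cost}(C)\le h_{j,j}(C,\omega)$. Averaging over $p_C$ and using (7) gives $\operatorname{cost}(\mathcal Q_j)\le V_j$. Finally, applying the transition kernel to each $p_C$ establishes (7) for $j-1$. ∎

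*Proof of Theorem 4.4(a).* Let $\kappa_j=2^{j-1}$, and let $J$ be the largest index with $\kappa_J<n$. Run Relay with $\mathcal K=\{\kappa_1,\ldots,\kappa_J,n\}$, the optimal $\gamma$ and a uniform phase. Let $\xi_j(x)=c_{i(\kappa_j)}(x)$. This point belongs to the set $\Omega_j$ of all centers of $\mathcal O_{\kappa_1},\ldots,\mathcal O_{\kappa_j}$, and $|\Omega_j|\le2\kappa_j-1$. Each state is its own center.

The process $\xi$ need not be Markov, so we replace it. Give $\omega_J(x)$ the distribution of $\xi_J(x)$. As the kernel from $\Omega_j$ to $\Omega_{j-1}$, take the conditional distribution of $\xi_{j-1}(x)$ given $\xi_j(x)$ when $x$ is uniform. Define it arbitrarily at states of probability zero.

For uniform $x$, induction shows that $(x,\omega_J)$ and every pair $(\omega_j,\omega_{j-1})$ have the same distributions as the corresponding pairs for $\xi$. The triangle inequality and (3) now give
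$$V_j\le\mathbb E\sum_x\Big[d(x,\xi_J(x))+\sum_{l=j+1}^Jd(\xi_l(x),\xi_{l-1}(x))\Big]\le\mathbb E\sum_xL_{i(\kappa_j)}(x)\le\mu\,\mathrm{OPT}_{\kappa_j}.$$

Apply Lemma B.2 and extend its partitions to a hierarchy. If $5k\ge n$, then $\mathcal H_{5k}$ has cost zero. Otherwise, let $j$ be the least index with $\kappa_j\ge k$. Then $\kappa_j<2k<n$ and $j\le k$, so $|\mathcal Q_j|\le2\kappa_j-1+j\le5k$. Hence $\operatorname{cost}(\mathcal H_{5k})\le V_j\le\mu\,\mathrm{OPT}_k$. ∎

*Proof of Theorem 4.4(b).* Let $\kappa_j=j^2$, and define $J$ and $\mathcal K$ as before. Run Relay with $\theta$ uniform on $\{0,1/M,\ldots,(M-1)/M\}$.

Let $\omega_j(x)=(\theta,O)$, where $O$ is the optimal cluster through which $x$ is routed at stage $i(\kappa_j)$. Its center is $c(O)$. There are at most $Mj^2$ such states. Given the state, the rest of the route is determined by a fresh uniform point of $O$ and by later independent draws. This is therefore a Markov chain whose kernels do not depend on $x$.

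Write $t_{i(\kappa_j)}^z=\gamma^{zU}\mathrm{OPT}_{\kappa_j}$. The $M$ equally likely values of $U$ lie one in each interval $[(l-1)/M,l/M)$, for $l\in[M]$. Lemma B.1 gives
$$V_j\le\left(\frac{\gamma+1}{\gamma-1}\right)^z\left(\frac1M\sum_{l=1}^M\gamma^{zl/M}\right)\mathrm{OPT}_{j^2}.$$

Apply Lemma B.2 and extend to a hierarchy. Given $k$, take $j=\lceil\sqrt k\rceil$. Then $j^2\ge k$ and $Mj^2+j\le Mk+5M\sqrt k$. If $j^2<n$, the partition $\mathcal Q_j$ proves the claim. Otherwise, the level in question consists of singletons and has cost zero. ∎

### B.4 Corollary 4.5

*Proof.* The lower bound is Theorem 4.2 with $z=s=1$. For the upper bound, we follow the nesting scheme of [12].

Let $k_i$ be the least $k$ with $\mathrm{OPT}_k\le4^i$, and let $F_i$ be the centers of $\mathcal O_{k_i}$. Start from singletons at an index with $k_i=n$. At stage $i$, move each cluster from its current center $u$ to the nearest center $u'\in F_i$. Merge clusters that receive the same center. For every point $x$ of a moved cluster,
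$$d(x,u')\le d(x,u)+d(u,F_i)\le2d(x,u)+d(x,F_i).$$
The total assigned cost $D_i$ thus satisfies $D_i\le2D_{i-1}+4^i$, and induction gives $D_i\le2\cdot4^i$.

For $k<n$, choose $i$ with $4^{i-1}<\mathrm{OPT}_k\le4^i$. Stage $i$ has at most $k$ clusters and cost at most $2\cdot4^i<8\,\mathrm{OPT}_k$. ∎
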